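# A short proof of consistent tuning parameter selection in high dimensional sparse linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhu (2011) showed that sure independence screening followed by the adaptive Elastic Net identifies a sparse normal linear model when the tuning parameters minimize a high dimensional Bayesian Information Criterion (HBIC). Their argument relies on a sparse eigenvalue theorem, a sure screening theorem and an oracle theorem. We give a short proof that uses none of these. Its only probabilistic ingredients are two estimates for chi-square variables, both derived from the moment generating function. The proof covers every penalty constant $\gamma>1$, non-polynomial dimensionality, every positive exponent in the adaptive weights and every consistent initial estimator. It also establishes the consistency of the Elastic Net as an initial estimator after screening.

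*AMS subject classifications:* 62J05, 62J07

*Keywords:* Adaptive Elastic Net; Bayesian information criterion; Residual sum of squares; Sure independence screening; Tuning parameter selection

## 1. Introduction

When the number of predictors $p$ is far larger than the sample size $n$, variables are often selected in stages. A marginal ranking, such as Sure Independence Screening (SIS, [4]), discards most of the predictors. A penalized method, such as the adaptive Elastic Net (AENET, [20]), is fitted to those that remain. An information criterion then determines the amount of penalization. A consistency proof has to account for all three stages, which use the same data.

The criteria in question descend from the BIC [11]. Wang et al. [16] and Wang et al. [15] justified BIC-type tuning for fixed $p$ and for diverging $p<n$, respectively. Chen and Chen [3] extended the BIC to polynomially growing $p$. Wang and Zhu [18] introduced the HBIC, which charges $2\gamma\log(p)$ for each variable. Their main theorem states that, for every $\gamma>1$, the SIS + AENET procedure tuned by the HBIC is selection consistent, even if $\log(p)$ grows like a power of $n$.

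Their proof draws on the sparse eigenvalue bounds of Zhang and Huang [19] and on the oracle property in [20, Theorem 5.1]. The latter rests in turn on the screening theorem of Fan and Lv [4] and on the asymptotic theory of the AENET in diverging dimension.

Later work has widened the scope of such results. Kim et al. [8] allow non-normal errors. Luo and Chen [10] and Szulc [12] allow a growing true model in a fixed design. Both assume an identifiability condition and treat under-fitted models by the same expansion as [18], and the two-stage result in [10] again quotes screening and oracle theorems. Wang et al. [17] tune nonconvex penalties, with a diverging factor in place of $2\gamma$. For normal designs, Wainwright [14] and Gao and Aragam [6] analyze exhaustive subset search through conditional covariances, with either a known model size or a penalty depending on the signal strength.

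In this paper, we prove the theorem of [18] from first principles. Under its assumptions, the residual sum of squares from regressing any one variable on a set of predictors is a multiple of a central chi-square variable, whether or not the regression is correctly specified. This fact is classical, and Leeb [9] and Verzelen [13] have used it to study large collections of models. Our point is that it serves all three stages:

- Regressing the response on one predictor gives sure screening.
- Regressing one predictor on others gives all the control of the design that the AENET needs.
- Regressing the response on a sub-model rules out under-fitting.

One further expectation controls over-fitting. The statements are in Section 2 and the complete proofs are in the Appendix. Since the procedure is unchanged, we refer to [18] for numerical studies.

## 2. Main results

### 2.1. Basic notations

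The data are $n$ independent copies of $(X,Y)$, where $X=(X_1,\ldots,X_p)^T$,

$$Y=X^T\boldsymbol\beta+\epsilon, \tag{2.1}$$

and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. In matrix form, $\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon$, and $\boldsymbol X_j$ is the $j$th column of $\boldsymbol X$. The true model is $M_0=\{j:\beta_j\ne0\}$, and $q=|M_0|$. As in the results of [18], $M_0$, the nonzero coefficients and $\sigma>0$ do not vary with $n$.

For $M\subseteq\{1,\ldots,p\}$, write $X_M=(X_j)_{j\in M}$. Let $P_M$ be the orthogonal projection onto the span of $\{\boldsymbol X_j:j\in M\}$, with $P_\emptyset=0$, and put $\mathrm{RSS}_M=\|(I_n-P_M)\boldsymbol Y\|^2$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A vector is *supported on* $M$ if it vanishes outside $M$.

### 2.2. Technical conditions

We work under the conditions of [18]. For constants $0<c_1<c_2<\infty$ and $0<\kappa<1$,

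(A) $X\sim N(0,\Sigma)$;

(B) all eigenvalues of $\Sigma$ lie between $c_1$ and $c_2$;

(C) $p>n$ and $\log(p)=O(n^\kappa)$.

### 2.3. High dimensional Bayesian information criterion

The criterion of Wang and Zhu is

$$\mathrm{HBIC}_\gamma(M)=n\log\Big(\frac1n\mathrm{RSS}_M\Big)+2\gamma\log(p)|M|. \tag{2.2}$$

The following is [18, Proposition 2.1], with an explicit margin that will absorb the shrinkage bias of the AENET.

**Proposition 2.1.** *Let* (A)–(C) *hold, and let $\gamma>1$, $K\ge q$ and $K\log(p)=o(n)$. Then, with probability tending to 1,*

$$\mathrm{HBIC}_\gamma(M)>\mathrm{HBIC}_\gamma(M_0)+(\gamma-1)\log(p)\quad\text{for all }M\ne M_0\text{ with }|M|\le K.$$

**Remark 2.1.** For an under-fitted model, the proofs in [10,12,18] expand $\mathrm{RSS}_M-\mathrm{RSS}_{M_0}$ into a signal term, a cross term and two noise terms. Each is bounded separately, and the first requires identifiability of the sample design. Under (A), the part of the signal that $X_M$ cannot explain is itself normal noise, independent of $X_M$. It simply increases the error variance, so no expansion is needed.

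### 2.4. Consistency of tuning parameter selection

The SIS + AENET procedure has two steps.

(S1) Let $S$ consist of the $d$ indices with the largest values of $|\boldsymbol X_j^T\boldsymbol Y|/\|\boldsymbol X_j\|$.

(S2) For $\lambda=(\lambda_1,\lambda_2)$, let $\hat{\boldsymbol\beta}(\lambda)$ be $1+\lambda_2/n$ times the minimizer, among vectors supported on $S$, of

$$L_\lambda(\boldsymbol b)=\|\boldsymbol Y-\boldsymbol X\boldsymbol b\|^2+\lambda_2\|\boldsymbol b\|^2+\lambda_1\sum_j\omega_j|b_j|. \tag{2.3}$$

The weights are $\omega_j=|\tilde\beta_j|^{-\tau}$, where $\tau>0$ is fixed and $\tilde{\boldsymbol\beta}$ is an initial estimator. An infinite weight imposes $b_j=0$. Unit weights give the Elastic Net.

Put $M_\lambda=\{j:\hat\beta_j(\lambda)\ne0\}$, $\mathrm{RSS}_\lambda=\|\boldsymbol Y-\boldsymbol X\hat{\boldsymbol\beta}(\lambda)\|^2$ and

$$\mathrm{HBIC}_\gamma(\lambda)=n\log\Big(\frac1n\mathrm{RSS}_\lambda\Big)+2\gamma\log(p)|M_\lambda|. \tag{2.4}$$

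Thus (2.4) uses the penalized fit, whereas $\mathrm{HBIC}_\gamma(M_\lambda)$ will always mean (2.2). As in [18], $\hat\lambda_\gamma$ minimizes (2.4) over all $\lambda>0$. To avoid questions of existence, we allow any point at which (2.4) is within 1 of its infimum.

**Theorem 2.1.** *Let* (A)–(C) *hold, together with the following conditions:*

(D) *$|\mathrm{cov}(Y,X_j)|\ge c_3$ for all $j\in M_0$ and some constant $c_3>0$;*

(E) *$d\to\infty$ and $d\log(p)=o(n)$;*

(F) *$\tilde{\boldsymbol\beta}$ is either the Elastic Net on $S$ with tuning parameters $\tilde\lambda_1,\tilde\lambda_2=o(n)$, or any estimator with $\max_{j\in S}|\tilde\beta_j-\beta_j|=o_p(1)$.*

*Then, for every $\gamma>1$,*

$$\lim_{n\to\infty}P(M_{\hat\lambda_\gamma}=M_0)=1.$$

**Remark 2.2.** This is [18, Theorem 2.1], with two conventions made explicit. First, the $q$ nonzero covariances in (D) do not tend to zero with $n$. This is automatic when the law of $X_{M_0}$ is fixed. Second, the screening size, written $d=O(n^\alpha)$ in [18], is understood to grow. Some lower bound is needed, since the conclusion is impossible for $d<q$. Our proof requires only that $d$ exceed a constant $d_0$, and it does not use the upper bound $O(n^\alpha)$.

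**Remark 2.3.** The statement in [18] also lists the rates $\lambda_2=o(n)$, $\lambda_1=o(\sqrt n)$ and $\lambda_1\sqrt d=o(n)$. In [20] these rates are imposed on the initial Elastic Net, and in that role they imply (F). We need no assumption on a reference sequence for the AENET, because we construct one.

The search for $\hat\lambda_\gamma$ may also be restricted. The proof applies to any search set containing a sequence that satisfies (A.6), or more generally (A.7). The latter includes every oracle sequence of the kind invoked in [18].

Upper bounds on the search set cannot suffice by themselves. For example, let $\tilde{\boldsymbol\beta}$ be least squares on $S$, which almost surely has $d$ nonzero entries. Then $\hat{\boldsymbol\beta}(\lambda)\to\tilde{\boldsymbol\beta}$ as $\lambda\to0$, so a search confined to sufficiently small $\lambda$ returns $S$.

**Remark 2.4.** Several devices in the proof are borrowed. The comparison with a reference tuning parameter follows [15,16,18]. Summing exponentials against weights on models is a standard method in complexity penalization [1], and a related binomial sum appears in [18]. Counting large marginal covariances through $\|\Sigma\boldsymbol\beta\|^2$ is an argument of Fan and Song [5]. Lemma A.2 is a form of the basic inequality for the LASSO [2]. Checking the optimality conditions at a fit restricted to $M_0$ is the usual approach to adaptive penalties; see [7] and [20, Theorem 3.2].

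The simplification consists in reducing every step to Lemma A.1. Its bounds hold simultaneously over sub-models, so they apply directly to the data-dependent set $S$. The argument makes essential use of (A) and does not replace the fixed design results cited in Section 1.

## Appendix

The letter $C$ denotes constants that do not depend on $n$. We use the formula $E\exp(t\chi_k^2)=(1-2t)^{-k/2}$ for $t<1/2$, and the resulting Chernoff bound

$$P(|\chi_k^2/k-1|>t)\le2\exp(-kt^2/8),\qquad 0<t<1. \tag{A.1}$$

**Lemma A.1.** *Let* (A)–(C) *hold.*

(a) *Suppose that $m\log(p)=o(n)$. Then, uniformly over $|M|\le m$ and over $V\in\{Y,X_1,\ldots,X_p\}$ with sample vector $\boldsymbol V$,*

$$\|(I_n-P_M)\boldsymbol V\|^2=n\,\mathrm{var}(V\mid X_M)\{1+o_p(1)\}. \tag{A.2}$$

(b) *For each fixed $s>1$, there is a random variable $W=O_p(1)$ such that*

$$\|P_M\boldsymbol\epsilon\|^2\le2s\sigma^2(|M|-q)\log(p)+W\quad\text{for all }M\supseteq M_0. \tag{A.3}$$

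**Proof of Lemma A.1.** (a) By joint normality, $V$ is a linear function of $X_M$ plus an independent centered normal error with variance $\mathrm{var}(V\mid X_M)$. The projection $I_n-P_M$ removes the linear part and almost surely has rank $n-|M|$. Conditioning on the columns in $M$ shows that the left side of (A.2) is distributed as $\mathrm{var}(V\mid X_M)\chi^2_{n-|M|}$. There are at most $(p+1)^{m+1}=e^{o(n)}$ pairs $(V,M)$, and $m=o(n)$. Hence (A.1) and a union bound give (A.2).

(b) Put $a=(1-1/s)^{-1/2}$ and

$$T=\sum_{M\supseteq M_0}p^{-(|M|-q)}\exp\Big(\frac{\|P_M\boldsymbol\epsilon\|^2}{2s\sigma^2}\Big)\ge1.$$

Given $\boldsymbol X$, the variable $\|P_M\boldsymbol\epsilon\|^2/\sigma^2$ is chi-square with at most $|M|$ degrees of freedom. Therefore

$$ET\le\sum_{M\supseteq M_0}p^{-(|M|-q)}a^{|M|}=a^q(1+a/p)^{p-q}\le a^qe^a.$$

Thus $W=2s\sigma^2\log(T)=O_p(1)$. Each summand of $T$ is at most $T$, which is (A.3). □

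**Corollary A.1.** *Under* (A)–(C) *and* (E), *with probability tending to 1,*

$$\|\boldsymbol Y\|\le C\sqrt n,\qquad \max_j\|\boldsymbol X_j\|\le C\sqrt n,\qquad \|\boldsymbol u\|_\infty\le C\|\boldsymbol X\boldsymbol u\|/\sqrt n \tag{A.4}$$

*for all $\boldsymbol u$ with at most $d$ nonzero entries.*

**Proof of Corollary A.1.** The first two bounds follow from (A.2) with $M=\emptyset$. For the third, fix $j$ and let $M=\{k\ne j:u_k\ne0\}$. Then

$$\|\boldsymbol X\boldsymbol u\|\ge\|(I_n-P_M)\boldsymbol X\boldsymbol u\|=|u_j|\,\|(I_n-P_M)\boldsymbol X_j\|.$$

Now apply (A.2), noting that $\mathrm{var}(X_j\mid X_M)\ge c_1$ by (B). □

**Proof of Proposition 2.1.** Let $\Delta(M)=\mathrm{HBIC}_\gamma(M)-\mathrm{HBIC}_\gamma(M_0)$. All remainders below are uniform over $|M|\le K$. We have

$$\mathrm{var}(Y\mid X_M)=\sigma^2+\min_{\boldsymbol b}\,(\boldsymbol\beta-\boldsymbol b)^T\Sigma(\boldsymbol\beta-\boldsymbol b),$$

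where $\boldsymbol b$ ranges over vectors supported on $M$. This equals $\sigma^2$ if $M\supseteq M_0$. Otherwise it is at least $\sigma^2+c_1\beta_{\min}^2$, where $\beta_{\min}=\min_{j\in M_0}|\beta_j|$.

If $M\not\supseteq M_0$, then (A.2) gives

$$\Delta(M)\ge n\{\log(1+c_1\beta_{\min}^2/\sigma^2)+o_p(1)\}-2\gamma q\log(p).$$

This suffices because $\log(p)=o(n)$.

If $M\supseteq M_0$ and $k=|M|-q\ge1$, then $\mathrm{RSS}_{M_0}-\mathrm{RSS}_M\le\|P_M\boldsymbol\epsilon\|^2$. Fix $s$ with $1<s<(\gamma+1)/2$. By $\log x\le x-1$, (A.2) and (A.3),

$$n\log\frac{\mathrm{RSS}_{M_0}}{\mathrm{RSS}_M}\le\frac{\|P_M\boldsymbol\epsilon\|^2}{\mathrm{RSS}_M/n}\le\{2s+o_p(1)\}k\log(p).$$

Hence $\Delta(M)\ge\{2\gamma-2s+o_p(1)\}k\log(p)$. This suffices because $2\gamma-2s>\gamma-1$. □

The next lemma is deterministic. It will be applied to both the initial fit and the final fit.

**Lemma A.2.** *Suppose that* (A.4) *holds and that the weights on $M_0$ are bounded by a constant. Let $M\supseteq M_0$ with $|M|\le d$, and let $\boldsymbol b$ minimize $L_\lambda$ among vectors supported on $M$. Then both $\boldsymbol b'=\boldsymbol b$ and $\boldsymbol b'=(1+\lambda_2/n)\boldsymbol b$ satisfy*

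$$\|\boldsymbol X(\boldsymbol b'-\boldsymbol\beta)\|\le2\|P_M\boldsymbol\epsilon\|+C(\lambda_1+\lambda_2)/\sqrt n. \tag{A.5}$$

**Proof of Lemma A.2.** Put $\boldsymbol u=\boldsymbol b-\boldsymbol\beta$. Expand $L_\lambda(\boldsymbol b)\le L_\lambda(\boldsymbol\beta)$ and discard the penalty on coordinates outside $M_0$. Since $\beta_j^2-b_j^2\le2|\beta_j||u_j|$, we obtain

$$\begin{aligned}
\|\boldsymbol X\boldsymbol u\|^2&\le2\boldsymbol\epsilon^T\boldsymbol X\boldsymbol u+\sum_{j\in M_0}(\lambda_1\omega_j+2\lambda_2|\beta_j|)|u_j|\\
&\le\{2\|P_M\boldsymbol\epsilon\|+C(\lambda_1+\lambda_2)/\sqrt n\}\,\|\boldsymbol X\boldsymbol u\|,
\end{aligned}$$

where the second line uses (A.4). This proves (A.5) for $\boldsymbol b$.

Next, $L_\lambda(\boldsymbol b)\le L_\lambda(\boldsymbol 0)$ gives $\|\boldsymbol X\boldsymbol b\|\le2\|\boldsymbol Y\|\le C\sqrt n$. The factor $1+\lambda_2/n$ therefore moves $\boldsymbol X\boldsymbol b$ by at most $C\lambda_2/\sqrt n$. □

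**Proof of Theorem 2.1.** *Step 1: screening.* The SIS ranks the predictors by

$$t_j=\frac{(\boldsymbol X_j^T\boldsymbol Y)^2}{n\|\boldsymbol X_j\|^2}=\frac{\mathrm{RSS}_\emptyset-\mathrm{RSS}_{\{j\}}}n.$$

By (A.2), $\max_j|t_j-\rho_j|=o_p(1)$, where

$$\rho_j=\mathrm{var}(Y)-\mathrm{var}(Y\mid X_j)=\mathrm{cov}(Y,X_j)^2/\Sigma_{jj}.$$

By (B) and (D), $\rho_j\ge\rho:=c_3^2/c_2$ on $M_0$. So, with probability tending to 1,

$$M_0\subseteq\{j:t_j>3\rho/4\}\subseteq\{j:\rho_j>\rho/2\}.$$

Since $\sum_j\rho_j\le\|\Sigma\boldsymbol\beta\|^2/c_1$, the last set has at most $d_0=2c_2^2\|\boldsymbol\beta\|^2/(c_1\rho)$ elements. Once $d\ge d_0$, the set $S$ contains the middle set, and hence $M_0$. (If the columns are not standardized in (S1), the same count applies to $t_j\|\boldsymbol X_j\|^2/n$, which is uniformly close to $\rho_j\Sigma_{jj}$.)

From now on we work on the event that $M_0\subseteq S$ and (A.4) holds.

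*Step 2: the weights.* By (A.3), $\|P_S\boldsymbol\epsilon\|^2=O_p\{d\log(p)\}=o_p(n)$. If $\tilde{\boldsymbol\beta}$ is the Elastic Net in (F), then Lemma A.2 with $M=S$ gives $\|\boldsymbol X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|=o_p(\sqrt n)$. By (A.4), it follows that $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty=o_p(1)$.

In both cases of (F), there are therefore positive numbers $\delta_n\to0$ such that $\max_{j\in S}|\tilde\beta_j-\beta_j|\le\delta_n$ with probability tending to 1. On this event and for large $n$, the weights are at most $(\beta_{\min}/2)^{-\tau}$ on $M_0$ and at least $\delta_n^{-\tau}$ on $S\setminus M_0$.

*Step 3: a reference tuning parameter.* Choose $\lambda^*$ such that

$$\lambda_1^*+\lambda_2^*=o\{\sqrt{n\log(p)}\},\qquad \frac{\lambda_1^*\delta_n^{-\tau}}{\sqrt{n\log(p)}}\to\infty. \tag{A.6}$$

One choice is $\lambda_1^*=\delta_n^{\tau/2}\sqrt{n\log(p)}$ and $\lambda_2^*=1$.

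Let $\boldsymbol b$ minimize $L_{\lambda^*}$ among vectors supported on $M_0$. Since $\|P_{M_0}\boldsymbol\epsilon\|=O_p(1)$, the bound in Lemma A.2 with $M=M_0$ is $o_p\{\sqrt{\log(p)}\}$. Together with (A.3) and (A.4), this gives, uniformly in $j\in S\setminus M_0$,

$$|\boldsymbol X_j^T(\boldsymbol Y-\boldsymbol X\boldsymbol b)|\le\|\boldsymbol X_j\|\{\|P_{M_0\cup\{j\}}\boldsymbol\epsilon\|+\|\boldsymbol X(\boldsymbol b-\boldsymbol\beta)\|\}=O_p\{\sqrt{n\log(p)}\}.$$

By (A.6), with probability tending to 1 we have $2|\boldsymbol X_j^T(\boldsymbol Y-\boldsymbol X\boldsymbol b)|<\lambda_1^*\omega_j$ for all these $j$. These inequalities are the subgradient conditions for (2.3) on $S\setminus M_0$. The conditions on $M_0$ hold by the definition of $\boldsymbol b$.

Thus $\boldsymbol b$ minimizes $L_{\lambda^*}$ among vectors supported on $S$. It is the only minimizer, because the columns in $S$ are linearly independent by (A.4). So $\hat{\boldsymbol\beta}(\lambda^*)=(1+\lambda_2^*/n)\boldsymbol b$, and Lemma A.2 yields

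$$P(M_{\lambda^*}\subseteq M_0)\to1,\qquad\|\boldsymbol X\{\hat{\boldsymbol\beta}(\lambda^*)-\boldsymbol\beta\}\|^2=o_p\{\log(p)\}. \tag{A.7}$$

*Step 4: comparison.* When $M_{\lambda^*}\subseteq M_0$, Pythagoras' theorem and (A.7) give

$$\mathrm{RSS}_{\lambda^*}-\mathrm{RSS}_{M_0}=\|P_{M_0}\boldsymbol\epsilon-\boldsymbol X\{\hat{\boldsymbol\beta}(\lambda^*)-\boldsymbol\beta\}\|^2=o_p\{\log(p)\}.$$

Since $\mathrm{RSS}_{M_0}/n=\sigma^2+o_p(1)$ and $|M_{\lambda^*}|\le q$, the inequality $\log x\le x-1$ shows that $\mathrm{HBIC}_\gamma(\lambda^*)\le\mathrm{HBIC}_\gamma(M_0)+o_p\{\log(p)\}$.

For every $\lambda$, the definition of least squares gives $\mathrm{RSS}_{M_\lambda}\le\mathrm{RSS}_\lambda$. Therefore

$$\mathrm{HBIC}_\gamma(M_{\hat\lambda_\gamma})\le\mathrm{HBIC}_\gamma(\hat\lambda_\gamma)\le\mathrm{HBIC}_\gamma(\lambda^*)+1\le\mathrm{HBIC}_\gamma(M_0)+o_p\{\log(p)\}.$$

As $|M_{\hat\lambda_\gamma}|\le d$, Proposition 2.1 with $K=d$ forces $M_{\hat\lambda_\gamma}=M_0$ with probability tending to 1. □
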